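\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\e{\varepsilon}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\U{{\cal U}}
\def\X{{\cal X}}
\def\A{{\cal A}}
\def\SC{{\cal S}}
\def\ff{{\bf f}}
\def\Ind{{\mathbb I}}

\title{Controlled options: an elementary proof of the pricing theorem, with corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short self-contained proof of Dokuchaev's pricing theorem for controlled options in the Black--Scholes model, in a corrected form. The price is the limit of regularized value functions, and each of these is the unique semiconvex solution with linear growth of a degenerate Bellman equation. Both the equation and the uniqueness follow from one elementary property of semiconvex functions. The corrections concern the class of solutions, a lower bound for the regularized payoffs, and the regularization when the minimal exercise rate is positive. Examples show that the original statement fails on each of these points.
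\end{abstract}

\section{Introduction}

The holder of a controlled option decides, as information arrives, at what rate to draw a payment that depends on the current price of an asset. These contracts were introduced in Dokuchaev (2013), cited below as [D] with the numbering of the arXiv version. They include continuous time swing options and Asian options with weights chosen by the holder.

The main pricing result, Theorem 5.1 of [D], has two parts: (i) the price is the limit of the values of regularized control problems, and (ii) each regularized value function is the unique solution of a Bellman equation. This equation has three space variables, and only one of them diffuses. In [D], part (i) is derived from the existence of an optimal control, which is obtained for concave payoffs by weak compactness and Mazur's theorem. Part (ii) is derived from Theorems 4.1.4 and 4.4.3 of Krylov (1980), that is, from the general theory of degenerate controlled diffusions. For that theory, see also Lions (1983).

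The closest later work treats payoffs that are linear in the accumulated payment. Basei {\it et al} (2014) characterize the value of a swing contract as a viscosity solution and quote a general uniqueness theorem for such solutions. Bender and Dokuchaev (2016, 2017) use a backward stochastic PDE and the concavity of the value in the volume.

The proof given here rests on the following observation. In the two variables that do not diffuse, the value function is a supremum of uniformly $C^1$ functions, hence semiconvex. The gradient of a semiconvex function is continuous at any point where the function is touched from above by a differentiable one (Lemma \ref{L}). Used at points of differentiability, this fact gives the Bellman equation. Used at a maximum point, it gives uniqueness. The other tools are Rademacher's theorem, mollification, and It\^o's formula for a test function. We need no optimal control, no a priori estimate of second derivatives, and no doubling of variables.

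The theorem cannot be proved exactly as printed. It needs three corrections, each supported by a counterexample in Section \ref{SecEx}.
\begin{itemize}
\item The class of solutions in [D] may contain no solution. We prove existence and uniqueness in a larger class.
\item Part (i) needs a lower bound for the regularized payoffs. The appeal to dominated convergence in [D] assumes such a bound tacitly.
\item If the minimal exercise rate is positive, the regularization in [D] may converge to a wrong price. We modify it in that case.
\end{itemize}
Part (ii) is proved under the hypotheses of [D], with no addition.

The ingredients are classical, and our contribution is the short route through them. Semiconcavity as a uniqueness condition for first order equations goes back to Douglis and Kruzhkov; see Cannarsa and Sinestrari (2004). Lemma \ref{L} is a version with parameters of a standard fact from Section 3.3 of that book. Federico {\it et al} (2025) also use that fact in stochastic control. Mollifying a supersolution of a convex equation is a device familiar from the work of Krylov and Lions. Touching by smooth functions is the basic idea of viscosity solutions (Crandall {\it et al} (1992)). The completion of a control to the full volume appears in Bender and Dokuchaev (2016).

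Section \ref{SecM} describes the model. Section \ref{SecA} contains the main theorem, the counterexamples, and the linear case. Section \ref{SecN} treats normalized weights. The Appendix contains the proofs.

\section{Market model and controlled options}\label{SecM}

We work under the risk neutral measure, with expectation $\E$. The price of the asset is
\[
S(t)=S(0)e^{\zeta(t)},\qquad \zeta(t)=\mu t+\sigma w(t),\qquad \mu=r-\sigma^2/2,
\]
where $w$ is a Wiener process, $r\ge0$, $\sigma>0$, and $S(0)>0$. The filtration is generated by $S$, or equivalently by $w$.

Fix $T>0$ and $0\le d_0<d_1<\infty$. Let $\U$ be the set of progressively measurable processes on $[0,T]$ with values in $[d_0,d_1]$. Let $f:(0,\infty)\times[0,T]\to[0,\infty)$ and $g:\R\to\R$ be continuous functions of at most linear growth, with $g$ non-decreasing. If $g$ is given only on $(0,\infty)$, we extend it by the constant $g(0+)$.

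A controlled option pays an amount $F_u$ at time $T$ if the holder uses the control $u$. The market is complete, so replicating $F_u$ costs $e^{-rT}\E F_u$. As in [D], the price $c_F$ is the supremum of these costs over the controls that the contract allows.

\section{Pricing of options with adapted weight}\label{SecA}

Let $\U_1$ be the set of $u\in\U$ with $\int_0^Tu(t)dt=1$. We assume $d_0T<1$, as in [D], and $d_1T\ge1$, without which $\U_1$ is empty. The payoff and the price are
\[
F_u=g\Big(\int_0^Tu(t)f(S(t),t)dt\Big),\qquad c_F=e^{-rT}\sup_{u\in\U_1}\E F_u .
\]

\subsection{Pricing via dynamic programming}

For $\e\in(0,1)$, take functions $\xi_\e(y)$, $\phi_\e(s,t)$, $g_\e(x)$ with the following properties.
\begin{itemize}
\item[(H1)] $\xi_\e:\R\to[0,1]$ is $C^1$, equals $1$ for $y\le1-\e$, and equals $0$ for $y\ge1$.
\item[(H2)] $\phi_\e(e^z,t)$ is bounded and Lipschitz in $(z,t)$; $\phi_\e\le f$; and $\phi_\e\to f$ pointwise for $0<t<T$ as $\e\to0$.
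\item[(H3)] $g_\e$ has a bounded Lipschitz derivative; $g_\e\le g$; and $g_\e\to g$ pointwise as $\e\to0$.
\end{itemize}
The bounds here may depend on $\e$. These conditions follow from those of [D], once the misprint $T-\e$ in the definition of $\xi_\e$ is read as $1-\e$. For the convergence of prices we also use the following condition.
\begin{itemize}
\item[(H4)] $\inf_\e\inf_{x\ge0}g_\e(x)>-\infty$. If $d_0>0$, then also $\phi_\e\ge0$.
\end{itemize}

For $d\in\{0,d_0\}$, put
\[
\ff_\e(u,y,s,t)=\big[d+(u-d)\,\xi_\e\big(y+d(T-t)\big)\big]\phi_\e(s,t).
\]
The choice $d=0$ gives the function $u\xi_\e(y)\phi_\e(s,t)$ of [D]. The choice $d=d_0$ sets aside the volume $d_0(T-t)$ that the holder is still obliged to take. The two choices coincide if $d_0=0$.

Consider the system
\[
dx(t)=\ff_\e(u(t),y(t),S(t),t)dt,\qquad dy(t)=u(t)dt .
\]
Let $J_\e(x,y,s,t)$ be the supremum of $\E g_\e(x(T))$ over controls with values in $[d_0,d_1]$, when the system is started at time $t$ from $x(t)=x$, $y(t)=y$, $S(t)=s$. The Bellman equation is
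\begin{equation}\label{Bel}
\begin{aligned}
&J_t+\max_{u\in[d_0,d_1]}\{\ff_\e J_x+uJ_y\}+rsJ_s+\tfrac12\sigma^2s^2J_{ss}=0,\\
&J(x,y,s,T)=g_\e(x).
\end{aligned}
\end{equation}

Let $D=\R^3\times[0,T]$ and $D^\circ=\R^3\times(0,T)$. We write points of $D$ as $a=(p,z,t)$, where $p=(x,y)$ and $z=\log s$. For $q\in\R^2$, we write $a+q=(p+q,z,t)$.

\begin{definition}
The class $\SC$ consists of the continuous functions $v:D\to\R$ of at most linear growth such that
\begin{itemize}
\item[(a)] on $D^\circ$, $v$ is locally Lipschitz and its generalized derivative $v_{zz}$ is locally bounded;
\item[(b)] $v$ is semiconvex in $p$, in the following sense: there is a locally bounded function $\eta:D^\circ\to\R^2$ such that, uniformly for $a$ in compact subsets of $D^\circ$,
\begin{equation}\label{sc}
v(a+q)\ge v(a)+q\cdot\eta(a)-o(|q|)\quad\hbox{as }q\to0 .
\end{equation}
\end{itemize}
\end{definition}

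Clearly $\eta=v_p$ wherever $v$ is differentiable, hence a.e. The class $\X_2$ of [D] consists of the functions $v$ for which $v,v_x,v_y,v_z,v_t,v_{zz}$ are continuous and of linear growth.\footnote{The growth bounds are printed in [D] without absolute values. For a solution, the upper bound on $v_t$ and the terminal condition bound $v$ from below, so our uniqueness statement covers that reading too.} Taking $\eta=v_p$ shows that $\X_2\subset\SC$.

\begin{theorem}\label{Main}
Assume (H1)--(H3).
\begin{itemize}
\item[(i)] If $d=d_0$ and (H4) holds, then
\[
c_F=\lim_{\e\to0}e^{-rT}J_\e(0,0,S(0),0).
\]
\item[(ii)] Let $d=0$ or $d=d_0$. The function $V(x,y,z,t)=J_\e(x,y,e^z,t)$ belongs to $\SC$, and its generalized derivatives $V_x,V_y,V_z,V_t,V_{zz}$ are bounded. The function $J_\e$ satisfies the equation in (\ref{Bel}) a.e.\ and the terminal condition everywhere. It is the only such function $J$ with $J(x,y,e^z,t)\in\SC$. In particular, any solution from the class $\X_2$ equals $J_\e$.
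\end{itemize}
\end{theorem}

\subsection{Comparison with the original statement}\label{SecEx}

The following examples explain the differences between Theorem \ref{Main} and Theorem 5.1 of [D]. In all of them, the approximations can be taken smooth and bounded, as [D] requires. They are not used in the proof of the theorem.

\paragraph{There may be no solution in $\X_2$.}
Let $d_0=0$, $f=\phi_\e=g=1$, and $g_\e(x)=1-\e\cos^2x$. If $y+d_1(T-t)<1-\e$, the attainable values of $x(T)$ fill the interval $[x,x+d_1(T-t)]$. For small $|x|$ and small $T-t>0$, it follows that
\[
V=\max\{g_\e(x),\,g_\e(x+d_1(T-t))\}.
\]
At $x=-d_1(T-t)/2$, the one-sided derivatives in $x$ are $\pm\e\sin(d_1(T-t))$. Thus $V\notin\X_2$. By Theorem \ref{Main}(ii), $\X_2$ contains no solution.

\paragraph{Generalized derivatives alone do not give uniqueness.}
One might instead read the derivatives in the definition of $\X_2$ as generalized ones, without continuity. Then Theorem \ref{Main}(ii) gives existence, but uniqueness always fails. Let $d=0$ and $c=2+d_1T$, and put
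\[
\omega(y,t)=\big[\min\{y-c+d_1(T-t),\ c-y-d_0(T-t)\}\big]^+ .
\]
This Lipschitz function vanishes for $t=T$ and for $y\le2$. It satisfies $\omega_t+\max_{u\in[d_0,d_1]}u\omega_y=0$ a.e. For $y>1$, we have $\ff_\e=0$ and $V=g_\e(x)$. Hence $V+\omega$ is a second a.e.\ solution.

\paragraph{The lower bound on $g_\e$ cannot be dropped.}
Let $d_0=0$, $f=1$, and $g(x)=x^+$, so that $e^{rT}c_F=1$. Let $\phi_\e=\phi_\e(s)\in[0,1]$ vanish outside a compact interval $I_\e\subset(0,\infty)$. Let $\pi_\e>0$ be the probability that $\zeta$ exceeds the length of $\log I_\e$ throughout $[\e/d_1,T]$.

If $x(t)$ first reaches $\e$ at a time $\tau\le T$, then $S(\tau)\in I_\e$. With conditional probability at least $\pi_\e$, the price stays outside $I_\e$ from $\tau+\e/d_1$ until $T$, and then $x(T)\in[\e,2\e]$. Condition (H3) allows $g_\e=-1/\pi_\e$ on $[\e,2\e]$. Since $x(T)\le1$, this choice gives $J_\e(0,0,S(0),0)\le\e$.

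\paragraph{The choice $d=0$ may give a wrong price if $d_0>0$.}
Let $r=0$, $T=1$, $[d_0,d_1]=[1/2,2]$, $f=\phi_\e=1-t$, and $g(x)=x^+$. Let $g_\e\to g$ locally uniformly. Since $f$ decreases, the best control in $\U_1$ equals $2$ before time $1/3$ and $1/2$ afterwards. Hence $c_F=2/3$. However, for $d=0$ the control $u\equiv2$ gives $x(T)\to2\int_0^{1/2}(1-t)dt=3/4$.

\subsection{Case of linear $g$}

Conditions (H3) and (H4) allow $g_\e(x)=g(x)=x$. In that case $J_\e=x+\bar J_\e(y,s,t)$, where $\bar J_\e$ is the value of the problem with running reward $\ff_\e$. Adding $x$ to a function preserves the class $\SC$. So Theorem \ref{Main} contains the corrected form of Theorem 5.2 of [D].

\begin{corollary}
Let $g(x)=x$, and assume (H1) and (H2). Then $\bar J_\e$ is the only a.e.\ solution of
\[
J_t+\max_{u\in[d_0,d_1]}\{\ff_\e+uJ_y\}+rsJ_s+\tfrac12\sigma^2s^2J_{ss}=0,\qquad J(y,s,T)=0,
\]
with $J(y,e^z,t)\in\SC$. If $d_0=0$, or if $d=d_0$ and $\phi_\e\ge0$, then $c_F=\lim_{\e\to0}e^{-rT}\bar J_\e(0,S(0),0)$.
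\end{corollary}

One step of our proof also leads quickly to the analog of Merton's theorem, Theorem 5.3 of [D]. For a general submartingale version, see Corollary 2.4 of Bender and Dokuchaev (2017).

\begin{proposition}\label{Merton}
Let $d_0=0$, $g(x)=x$, and $f(s,t)=e^{r(T-t)}f_0(s)$ with $f_0$ convex. Suppose that $r=0$, or that $f_0(\alpha s)\le\alpha f_0(s)$ for all $\alpha\in(0,1]$ and $s>0$. Then $d_1\Ind_{\{t\ge T-1/d_1\}}$ is optimal among all $u\in\U$ with $\int_0^Tu\,dt\le1$, and
\[
c_F=e^{-rT}d_1\,\E\int_{T-1/d_1}^Tf(S(t),t)dt .
\]
\end{proposition}
The factor $d_1$ in front of the expectation is misprinted in [D] as its reciprocal.

\section{Pricing for non-adapted normalized weight}\label{SecN}

In this section every $u\in\U$ is allowed, and there is no condition on $d_0T$ or $d_1T$. The payoff is
\[
F_u=g\bigg(\frac{\int_0^Tu(t)f(S(t),t)dt}{\int_0^Tu(t)dt}\bigg),
\]
with $F_u=g(f(S(T),T))$ when the denominator vanishes. The price is $c_F=e^{-rT}\sup_{u\in\U}\E F_u$.

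Let $\beta_\e:[0,T]\to[0,1]$ be Lipschitz, equal to $0$ for $t\le T-\e$, and equal to $1$ near $T$. Put $k_\e(u,t)=u+(d_1-u)\beta_\e(t)$. Let $\phi_\e$ satisfy (H2), and let $G_\e:\R^2\to\R$ have a bounded Lipschitz gradient. Now let $J_\e$ be the value function for the reward $G_\e(x(T),y(T))$ and the system
\[
dx(t)=k_\e(u(t),t)\phi_\e(S(t),t)dt,\qquad dy(t)=k_\e(u(t),t)dt .
\]

\begin{theorem}\label{Norm}
\begin{itemize}
\item[(i)] Suppose that $\phi_\e\ge0$. Suppose also that, on $\{x\ge0,\ y>0\}$, the functions $G_\e$ are bounded below uniformly in $\e$, do not exceed $g(x/y)$, and converge to $g(x/y)$ locally uniformly. Then $c_F=\lim_{\e\to0}e^{-rT}J_\e(0,0,S(0),0)$.
\item[(ii)] The conclusions of Theorem \ref{Main}(ii) hold, with the maximum in (\ref{Bel}) replaced by $\max_{u\in[d_0,d_1]}k_\e(u,t)(\phi_\e J_x+J_y)$ and with terminal value $G_\e$.
\end{itemize}
\end{theorem}

This is a variant of Theorem 6.1 of [D]. In part (i), lower bounds are added, and locally uniform convergence replaces pointwise convergence. The condition imposed in [D] as $y\to0$ is not needed.

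\section*{Appendix: Proofs}
\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}\label{L}
Let $v$ be continuous and semiconvex in $p$. Suppose that $a_0\in D^\circ$ and $\eta_0\in\R^2$ satisfy $v(a_0+q)\le v(a_0)+q\cdot\eta_0+o(|q|)$. Then, as $a\to a_0$ and $q\to0$,
\[
\eta(a)\to\eta_0,\qquad v(a+q)-v(a)=q\cdot\eta_0+o(|q|).
\]
\end{lemma}

{\it Proof.} Let $\eta_1$ be a limit point of $\eta(a)$ as $a\to a_0$. Passing to the limit in (\ref{sc}) gives $v(a_0+q)\ge v(a_0)+q\cdot\eta_1-o(|q|)$. Hence $q\cdot(\eta_1-\eta_0)\le o(|q|)$, and so $\eta_1=\eta_0$. Since $\eta$ is locally bounded, this proves the first claim. For the second, apply (\ref{sc}) at $a$ and at $a+q$:
\[
q\cdot\eta(a)-o(|q|)\le v(a+q)-v(a)\le q\cdot\eta(a+q)+o(|q|).\qquad\Box
\]

\medskip
{\it Proof of Theorem \ref{Main}(i).} Write $j_\e=J_\e(0,0,S(0),0)$. For a control $u$, the argument of $\xi_\e$ is the non-decreasing process $Y(t)=d_0T+\int_0^t(u(\tau)-d_0)d\tau$, and $Y(T)=\int_0^Tu\,dt$.

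{\it Upper bound.} Let $u\in\U$. Then $x(T)=\int_0^T\bar u\phi_\e dt$, where $\bar u=d_0+(u-d_0)\xi_\e(Y)\in\U$ and
\[
\int_0^T\bar u\,dt=d_0T+\int_{d_0T}^{Y(T)}\xi_\e(y)dy\le1 .
\]
The continuous process $\int_0^t\bar u(\tau)d\tau+d_1(T-t)$ is at least $1$ at $t=0$ and at most $1$ at $t=T$. Follow $\bar u$ until this process first equals $1$, and use the rate $d_1$ afterwards. This completes $\bar u$ to a control $\hat u\in\U_1$ with $\hat u\ge\bar u$. Therefore $g_\e(x(T))\le g(x(T))\le F_{\hat u}$, and $j_\e\le e^{rT}c_F$.

{\it Lower bound.} Since $g_\e$ converges only pointwise, we average over a family of controls. Fix $u\in\U_1$ and $\lambda\in(0,1)$, and put $u_\lambda=d_0+\lambda(u-d_0)$. There is a non-random $\delta>0$ with $u_\lambda+\delta\le d_1$ and $\int_0^T(u_\lambda+\delta)dt\le1-\delta$.

For $\theta\in[0,\delta]$ and $\e<\delta$, use the control $(u_\lambda+\theta)\Ind_{\{\phi_\e(S(t),t)\ge0\}}$, which belongs to $\U$ by (H4). For this control $\xi_\e(Y)\equiv1$, so
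\[
x(T)=A_\e+\theta B_\e,\qquad A_\e=\int_0^Tu_\lambda\phi_\e^+dt,\qquad B_\e=\int_0^T\phi_\e^+dt .
\]
Thus $j_\e\ge\E M_\e$, where $M_\e=\delta^{-1}\int_0^\delta g_\e(A_\e+\theta B_\e)d\theta$.

Since $0\le\phi_\e^+\le f$, on each path $A_\e\to A=\int_0^Tu_\lambda f\,dt$ and $B_\e\to B=\int_0^Tf\,dt$. If $B>0$, then $M_\e$ is the mean of $g_\e$ over $[A_\e,A_\e+\delta B_\e]$. By bounded convergence it tends to the mean of $g$ over $[A,A+\delta B]$, which is at least $g(A)$. If $B=0$, then $A=A_\e=B_\e=0$ and $M_\e=g_\e(0)\to g(A)$. By (H4) and Fatou's lemma, $\liminf j_\e\ge\E g(A)=\E F_{u_\lambda}$. Finally, $F_{u_\lambda}\uparrow F_u$ as $\lambda\uparrow1$, so $\liminf j_\e\ge\E F_u$. $\Box$

\medskip
{\it Proof of Theorem \ref{Main}(ii).} Put $b=(b_1,b_2)=(\ff_\e(u,y,e^z,t),u)$ and $G(p)=g_\e(x)$. We use only the following properties.
\begin{quote}
(P) The function $b(u,a)=(b_1(u,y,z,t),b_2(u,t))$ is Lipschitz, and $|b|\le K$ for a constant $K$. The derivative $\partial_yb_1$ is uniformly continuous. The gradient of $G$ is bounded and Lipschitz.
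\end{quote}
In the variable $z$, problem (\ref{Bel}) becomes
\begin{equation}\label{eq}
\A v+H(a,v_p)=0,\qquad v(p,z,T)=G(p),
\end{equation}
where $\A v=v_t+\mu v_z+\frac12\sigma^2v_{zz}$ and $H(a,\eta)=\max_{u\in[d_0,d_1]}b(u,a)\cdot\eta$. The function $H$ is continuous.

We count time from the starting moment, so that the same set $\U$ serves all initial points $a=(x,y,z,t)$. After time $h\le T-t$, the state is $a^u(h)=(p^u(h),z+\zeta(h),t+h)$, where $p^u=(x^u,y^u)$ and
\begin{equation}\label{flow}
\begin{aligned}
y^u(h)&=y+\int_0^hb_2(u(\tau),t+\tau)d\tau,\\
x^u(h)&=x+\int_0^hb_1\big(u(\tau),y^u(\tau),z+\zeta(\tau),t+\tau\big)d\tau .
\end{aligned}
\end{equation}
Then $V=\sup_{u\in\U}V^u$, where $V^u(a)=\E G(p^u(T-t))$.

\smallskip
{\it Step 1: $V$ is Lipschitz and semiconvex in $p$.} By (P) and the explicit formulas (\ref{flow}), $G(p^u(T-t))$ is Lipschitz in $a$, and its gradient in $p$ is uniformly continuous in $p$. The Lipschitz constant $C$ and the modulus of continuity depend neither on $u$ nor on the path of $w$. Hence all $V^u$, and also $V$, are $C$-Lipschitz. Moreover, uniformly in $u$ and $a$,
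\[
V(a+q)\ge V^u(a+q)=V^u(a)+q\cdot V^u_p(a)+o(|q|).
\]
For each $a$, choose controls $u_n$ such that $V^{u_n}(a)\to V(a)$ and the bounded sequence $V_p^{u_n}(a)$ converges. Its limit $\eta(a)$ satisfies (\ref{sc}), and $|\eta(a)|\le C$.

\smallskip
{\it Step 2: dynamic programming.} For $0<h<T-t$, the usual argument gives
\begin{equation}\label{dp}
V(a)=\sup_{u\in\U}\E V(a^u(h)).
\end{equation}
Indeed, up to a null set, a control is a non-anticipating Borel functional of $w$. If the path on $[0,h]$ is frozen, $u(h+\cdot)$ becomes a control for the independent Wiener process $w(h+\cdot)-w(h)$. Fubini's theorem then gives $V^u(a)\le\E V(a^u(h))$. (The same argument shows that observations made before the starting moment do not increase the value.)

Conversely, split $\R^3\times\{t+h\}$ into countably many Borel cells of diameter at most $\delta$. For each cell, take a control that is $\delta$-optimal at one of its points. By Step 1, it is $(1+2C)\delta$-optimal on the whole cell. Follow $u$ until time $h$, and then apply the control of the cell containing $a^u(h)$ to $w(h+\cdot)-w(h)$. This gives $V(a)\ge\E V(a^u(h))-(1+2C)\delta$, and (\ref{dp}) follows.

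\smallskip
{\it Step 3: $V$ solves (\ref{eq}).} The terminal condition is clear. Put $a_h=(p,z+\zeta(h),t+h)$ and $q_h=p^u(h)-p$, so that $a^u(h)=a_h+q_h$ and $|q_h|\le Kh$. By (\ref{dp}),
\[
\Delta_h(a):=\frac{V(a)-\E V(a_h)}h=\sup_{u\in\U}\E\,\frac{V(a_h+q_h)-V(a_h)}h .
\]
In particular, $|\Delta_h|\le CK$. We compute the limit of $\Delta_h$ as $h\to0$ in two ways.

By Rademacher's theorem, $V$ is differentiable at a.e.\ $a\in D^\circ$. At such a point, Lemma \ref{L} applies with $\eta_0=V_p(a)$. Since $b$ is Lipschitz, it gives
\[
\Big|\frac{V(a_h+q_h)-V(a_h)}h-\frac1h\int_0^hb(u(\tau),a)\cdot V_p(a)\,d\tau\Big|
\le m\Big(h+\max_{\tau\le h}|\zeta(\tau)|\Big).
\]
Here $m$ is a bounded non-decreasing function, independent of $u$, with $m(0+)=0$. The expectation of the right side tends to $0$. The averaged term is at most $H(a,V_p(a))$, with equality for a suitable constant control. Hence $\Delta_h\to H(\cdot,V_p)$ a.e.

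Next, let $\chi\in C_c^\infty(D^\circ)$, and put $\A^*\chi=-\chi_t-\mu\chi_z+\frac12\sigma^2\chi_{zz}$. Move the shift from $V$ to $\chi$, apply It\^o's formula to $\chi(p,z-\zeta(h),t-h)$, and move the shift back. For small $h$, this gives
\[
\int\Delta_h\chi\,da=-\frac1h\int_0^h\!\!\int\E V(a_\tau)\,\A^*\chi(a)\,da\,d\tau\ \longrightarrow\ -\int V\A^*\chi\,da .
\]

By bounded convergence, the two limits show that $\A V+H(\cdot,V_p)=0$ in the sense of distributions. Every term other than $\frac12\sigma^2V_{zz}$ is a bounded function, so $V_{zz}$ is one too. Thus $V\in\SC$, and the equation holds a.e.

\smallskip
{\it Step 4: uniqueness.} Let $v,\tilde v\in\SC$ solve (\ref{eq}). By symmetry, it suffices to prove $v\le\tilde v$ on $D^\circ$. Suppose that this fails. With $N=1+|\mu|+\sigma^2+K$, the function
\[
\Psi=e^{N(T-t)}(1+|p|^2+z^2)+1/t
\]
satisfies $\A\Psi+K|\Psi_p|\le-1$. Choose $\kappa>0$ such that $v-\tilde v-\kappa\Psi$ is positive somewhere. By linear growth, the term $1/t$, and the terminal condition, the set where this function is non-negative is a compact subset of $D^\circ$. Let $Q\subset D^\circ$ be a compact box that contains this set in its interior.

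Let a superscript $\delta$ denote convolution with a smooth probability density supported in the ball of radius $\delta$ in $\R^4$. For each $u\in[d_0,d_1]$, we have $\A\tilde v+b(u,\cdot)\cdot\tilde v_p\le0$ a.e. Since $b$ is Lipschitz and $\tilde v_p$ is bounded near $Q$, convolution gives
\[
\A\tilde v^\delta+b(u,\cdot)\cdot\tilde v^\delta_p\le C'\delta\quad\hbox{on }Q
\]
for small $\delta$, with $C'$ independent of $u$ and $\delta$. Put $\psi=\tilde v^\delta+\kappa\Psi$. Fix $\delta$ so small that $v-\psi$ is positive somewhere in $Q$, is negative on $\partial Q$, and
\begin{equation}\label{strict}
\A\psi+H(\cdot,\psi_p)\le C'\delta-\kappa<0\quad\hbox{on }Q .
\end{equation}

Now let $a_n$ maximize the smooth function $v^{1/n}-\psi$ over $Q$. Since $v^{1/n}\to v$ uniformly on $Q$, a subsequence of $a_n$ converges to a maximum point $a_*$ of $v-\psi$ on $Q$. This point is interior. Along the subsequence, $a_n$ is therefore eventually interior too, and so
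\[
-\A\psi(a_n)\le-\A v^{1/n}(a_n)=\big(H(\cdot,v_p)\big)^{1/n}(a_n).
\]
At $a_*$, Lemma \ref{L} applies to $v$ with $\eta_0=\psi_p(a_*)$. Since $v_p=\eta$ a.e., the right side tends to $H(a_*,\psi_p(a_*))$. Thus $\A\psi+H(\cdot,\psi_p)\ge0$ at $a_*$, which contradicts (\ref{strict}). $\Box$

\medskip
{\it Proof of Proposition \ref{Merton}.} For $t<t'$, Jensen's inequality gives
\[
\E\{f_0(S(t'))\,|\,S(t)\}\ge f_0(e^{r(t'-t)}S(t))\ge e^{r(t'-t)}f_0(S(t)).
\]
So $Z(t)=f(S(t),t)$ is a continuous non-negative submartingale. By the completion used in the proof of Theorem \ref{Main}(i), it suffices to consider $u\in\U_1$. Let $\tau_y$ be the first time at which the used volume equals $y\in[0,1]$. The remaining volume must be used by time $T$, so $\tau_y\le T-(1-y)/d_1$. The standard change of time and optional sampling give
\[
\E F_u=\int_0^1\E Z(\tau_y)dy\le\int_0^1\E Z\Big(T-\frac{1-y}{d_1}\Big)dy=d_1\E\int_{T-1/d_1}^TZ(t)dt .\qquad\Box
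\]

\medskip
{\it Proof of Theorem \ref{Norm}.} (i) For $u\in\U$, the process $\bar u(t)=k_\e(u(t),t)$ belongs to $\U$ and has a positive integral. Hence $G_\e(x(T),y(T))\le F_{\bar u}$, which gives $J_\e(0,0,S(0),0)\le e^{rT}c_F$.

Conversely, let $u_\delta$ equal $u$ up to time $T-\delta$ and $d_1$ afterwards. For $\e<\delta$, we have $k_\e(u_\delta(t),t)=u_\delta(t)$. So $y(T)>0$ does not depend on $\e$, and $0\le x(T)\to\int_0^Tu_\delta f\,dt$. Fatou's lemma gives $\liminf J_\e(0,0,S(0),0)\ge\E F_{u_\delta}$. As $\delta\to0$, we have $F_{u_\delta}\to F_u$ on every path, including those with $\int_0^Tu\,dt=0$. Since $F_{u_\delta}\ge g(0)$, a second use of Fatou's lemma proves (i).

(ii) The functions $b=(k_\e(u,t)\phi_\e(e^z,t),\,k_\e(u,t))$ and $G=G_\e$ satisfy (P), so Steps 1--4 apply without change. $\Box$

\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

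Basei, M., Cesaroni, A., and Vargiolu, T. (2014). Optimal exercise of swing contracts in energy markets: an integral constrained stochastic optimal control problem. {\it SIAM Journal on Financial Mathematics} {\bf 5}, 581--608.

Bender, C., and Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. {\it Mathematical Finance} {\bf 26}; arXiv:1305.3988.

Bender, C., and Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. {\it Mathematical Finance} {\bf 27}; arXiv:1402.6444.

Cannarsa, P., and Sinestrari, C. (2004). {\it Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control.} Birkh\"auser, Boston.

Crandall, M.G., Ishii, H., and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. {\it Bulletin of the American Mathematical Society} {\bf 27}, 1--67.

[D] Dokuchaev, N. (2013). Controlled options: derivatives with added flexibility. {\it International Journal of Theoretical and Applied Finance} {\bf 16}; arXiv:1012.1412.

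Federico, S., Ferrari, G., and Rosestolato, M. (2025). Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control. arXiv:2501.15285.

Krylov, N.V. (1980). {\it Controlled Diffusion Processes.} Springer, New York.

Lions, P.-L. (1983). On the Hamilton--Jacobi--Bellman equations. {\it Acta Applicandae Mathematicae} {\bf 1}, 17--41.

\end{document}
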